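\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\title{Event-Triggered Regulation of Nonlinear Mixed-Autonomy Traffic With Large Density Waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ramp metering for mixed traffic of human-driven vehicles (HVs) and autonomous vehicles (AVs) has been designed on the linearization of a $4\times4$ Aw--Rascle--Zhang (ARZ) model. This paper treats the nonlinear model, with shocks and transitions between free and congested flow. The fundamental diagrams satisfy structural conditions, which we verify for the usual benchmark. We prove that entropy solutions exist for all time under every bounded metering signal above a fixed floor. If the upstream road is in a congested equilibrium with both classes present and the metering rate is held at its flow, every entropy solution converges exponentially to that equilibrium in $L^2$. The initial densities are arbitrary measurable functions with values in a large region, which contains the empty road and a state where strict hyperbolicity fails. The initial deviation of the speeds from the fundamental diagrams must be small in total variation. The stability estimate is of input-to-state type. It yields an event-triggered law, with any prescribed dwell time, that tracks varying congested upstream conditions up to a quantified error. The proof combines compensated compactness with a convex entropy that is dissipated at the meter. Uniqueness of solutions is not claimed.
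\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{top-and-go} waves on a freeway have large amplitude. They contain shocks, they alternate between free and congested flow, and they can separate fast vehicles from slow ones. A ramp meter that holds its rate between updates adds a new discontinuity at each update. A guarantee for such a controller should therefore cover large discontinuous solutions of the nonlinear traffic model.

\subsection{Mixed-autonomy traffic modeling and control}
The ARZ model \cite{AR,Z} was extended to several vehicle classes, coupled through area occupancy, in \cite{MR}. Burkhardt, Yu and Krstic \cite{BYK} stabilized the linearized two-class model by backstepping. Zhang and Yu \cite{ZY} use the same model for HVs and AVs with different spacing policies. One difficulty for the nonlinear theory is an \emph{umbilic point}, where two wave speeds coincide. It appears in the first-order model of \cite{BC}, and its local structure is studied in \cite{TV}.

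Boundary stabilization of nonlinear hyperbolic systems is known for small smooth perturbations \cite{HVDK}, for small $BV$ solutions of $2\times2$ systems \cite{CEGGP,CDGM}, and near a single ARZ shock \cite{CDSY}. Results for large entropy solutions are available for scalar laws \cite{BLDPB} and for systems of scalar laws \cite{BCH}. We know of no existence or stabilization theorem for large entropy solutions of the $4\times4$ model.

\subsection{Event-triggered control}
Event-triggered control (ETC) changes the input only when a test calls for it. Designs for linear hyperbolic systems include \cite{EGMP,SD}, with traffic applications in \cite{EAYK,ZY}. Testing only at periodic instants \cite{HDT} enforces a dwell time. The theorems of \cite{ZY} concern the linearization at one equilibrium, and the dwell-time argument there assumes a bound on a spatial derivative at the outlet. Large disturbances, and different demands and penetration rates, are examined there by simulation.

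\subsection{Contribution}
We assume that one class is slower and takes up at least as much space as the other, and that the fundamental diagrams satisfy Assumption~\ref{a1}. Densities may range over the region $\Omega$ of Assumption~\ref{a2}, with no bound on their variation. The metering rate stays above a floor, and the initial speeds differ from their equilibrium values by a function of small total variation. Under these conditions we prove the following.
\begin{enumerate}
\item Entropy solutions of the metered $4\times4$ model exist globally (Theorem~\ref{t1}).
\item Congested two-class equilibria whose flow respects the floor are exponentially input-to-state stable, with constants common to all these solutions (Theorem~\ref{t2}).
\item An ETC law that measures only the upstream flow tracks varying equilibria of this kind, with any prescribed dwell time (Theorem~\ref{t3}).
\end{enumerate}
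The actuator is the total outflow, as in \cite{ZY}. The inlet condition is different, since ours lets a jam propagate out of the section (Remark~\ref{r1}).

The existence proof follows the compensated compactness method \cite{T,M,D,S}. Umbilic points were treated for quadratic fluxes in \cite{CK}. We use only entropies that are affine near the umbilic point. Their construction rests on Lax's expansions \cite{L} and on the classical Goursat problem \cite[Ch.~12]{Daf}. The $L^\infty$ bound adapts invariant regions \cite{CCS} and their space-dependent version \cite{Ts}. For stability, we construct a convex entropy that the meter dissipates at all amplitudes. We then apply the interaction identity of Varadhan (see \cite{GP}) to finitely many entropies, selected by a duality argument.

Section~\ref{s2} describes the model and its waves. Section~\ref{s3} constructs solutions. Section~\ref{s4} proves stability and gives the ETC law. Section~\ref{s5} checks the assumptions on the benchmark, and Section~\ref{s6} concludes.

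\section{Mixed-Autonomy Traffic PDE Model}\label{s2}
Let class $1$ be the slower class (the AVs in the baseline setting of \cite{ZY}) and class $2$ the faster. Class $i$ has density $\rho_i$, speed $v_i$, impact area $a_i$ and relaxation time $\tau_i$. On a road of width $W$, put $u_i=a_i\rho_i/W$, so that $A=u_1+u_2$ is the area occupancy. Let $V_i(A)$ be the fundamental diagram and $w_i=v_i-V_i(A)$. In conservation form, the model of \cite{ZY} is
\begin{equation}\label{model}
\partial_tu_i+\partial_x(u_iv_i)=0,\qquad
\partial_t(u_iw_i)+\partial_x(u_iv_iw_i)=-\frac{u_iw_i}{\tau_i},\qquad i=1,2,
\end{equation}
for $t>0$ and $0<x<L$, with initial data $(u^0,w^0)$. We write
\[
f(u,w)=(u_1v_1,u_2v_2),\qquad Q=\ell\cdot f,\qquad \ell_i=W/a_i,
\]
so $Q$ is the total vehicle flow. Let $\Theta_i$ be the total variation of $w_i^0$ extended by zero. Put $\Theta=\Theta_1+\Theta_2$, $\tau=\max\tau_i$ and $|w|=|w_1|+|w_2|$. The symbols $\nabla$, $D$ and $D^2$ refer to $u$.

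\subsection{Fundamental diagrams}
\begin{assum}\label{a1}
We have $a_1\ge a_2$. For some $\bar A,\delta_0>0$, the functions $V_i$ belong to $C^2[0,\bar A]\cap C^\infty(0,\bar A]$, and $AV_i'''\to0$ as $A\to0$. On $(0,\bar A]$, with $\kappa_i=V_i''/V_i'$,
\[
V_i'<0,\qquad 0\le\kappa_1\le\kappa_2,\qquad \delta_0<V_1<V_2-\delta_0,\qquad
2(V_2-V_1)'<\kappa_1(V_2-V_1-\delta_0).
\]
\end{assum}
Then $f$ is $C^3$ on the triangle $u_1,u_2\ge0$, $A\le\bar A$. We always take $|w|\le\delta_0/2$. Thus $v_1$ and $\Delta=v_2-v_1$ are at least $\delta_0/2$, and $2\Delta'<\kappa_1\Delta$. We call the side $u_1=0$ the \emph{axis}.

\subsection{Free/congested traffic analysis}
Freeze $w$ and put $\beta_i=-u_iV_i'(A)$. The eigenvectors of $Df$ are $r_j=(m_j,1-m_j)$, where $m_2\le m_1$ are the roots of
\[
\Delta m^2-(\Delta-\beta_1-\beta_2)m-\beta_1=0 .
\]
Evaluating this polynomial at $0$ and $1$ gives $m_2\le0\le m_1\le1$. The eigenvalues are
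\[
\lambda_1=v_1+\Delta m_2\le v_1\le\lambda_2=v_1+\Delta m_1\le v_2 .
\]
A state is \emph{congested} if $\lambda_1<0$. Since $\det Df=v_1v_2(1-\sum\beta_i/v_i)$, this means $\sum\beta_i/v_i>1$. An integral curve of $r_j$ is called a \emph{$j$-curve}. It is a graph $u_1=y(A)$ with $y'=m_j$.

\begin{assum}\label{a2}
For $w=0$ and some $A_e<\bar A$, the $2$-curve $\mathcal C$ through $u=(0,A_e)$ is congested. We let $\Omega$ be the closed region bounded by $\mathcal C$ and the two coordinate axes, and fix a metering floor $S_{\min}>\max_{\mathcal C}Q(\cdot,0)$.
\end{assum}
Since $\ell\cdot r_2>0$, this maximum equals $\ell_2A_eV_2(A_e)$.

\begin{lem}\label{geo}
For small $|w|$ the following hold.
\begin{enumerate}
\item $\lambda_1=\lambda_2$ at exactly one point $O(w)=(0,A_u(w))$. It depends smoothly on $w$, and $0<A_u<A_e$.
\item Along a $j$-curve, away from $O$ and for $A>0$, we have $d\lambda_j/dA<0$ and $dm_j/dA\le0$. The second inequality is strict unless $m_j\in\{0,1\}$.
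\item Let $z_1$ be the value of $A$ where the $2$-curve through $u$ meets $u_2=0$. Let $z_2$ be the value of $u_1$ where the $1$-curve through $u$ meets $A=\bar A$. Put $z(O)=0$. Then $z$ is continuous, and $C^2$ in $(u,w)$ away from $O$, where $\nabla z_j$ is a positive multiple of $(1-m_{3-j},-m_{3-j})$.
\item If the curve $z_1=c>0$ reaches the axis before $A=\bar A$, then $z$ maps the convex set $\{z_1\le c\}$ bijectively onto $[0,c]\times[0,\bar A]$. The axis corresponds to $z_1=0$ below $O$ and to $z_2=0$ above $O$.
\end{enumerate}
\end{lem}
\begin{proof}
The roots coincide only if both vanish, that is, if $\beta_1=0$ and $\beta_2=\Delta$. On the axis, $\beta_2/\Delta$ has logarithmic derivative $1/A+\kappa_2-\Delta'/\Delta>0$. It vanishes at $A=0$ and exceeds $1$ at the congested point $A_e$. This proves 1).

Inside the triangle let $(e_1,e_2)=r_j$, $\lambda=\lambda_j$ and $g_i=\beta_i/e_i^2>0$. Differentiating $e_i(v_i-\lambda)=\beta_i$ along the curve gives
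\[
g_ie_i'=\lambda'-2V_i'+\kappa_i(v_i-\lambda).
\]
Since $e_1'+e_2'=0$, we obtain
\begin{align*}
-\lambda_j'\sum_i\frac1{g_i}&=\sum_i\frac{2|V_i'|}{g_i}+\kappa_1+(\kappa_2-\kappa_1)(1-m_j),\\
-m_j'&=\frac{m_j(1-m_j)}{\Delta(m_j-m_{3-j})}\big[\kappa_1\Delta-2\Delta'+(\kappa_2-\kappa_1)(v_2-\lambda_j)\big].
\end{align*}
The first identity gives $\lambda_j'\le-2\min_i|V_i'|$. The bracket in the second is positive. Both conclusions extend to the boundary by continuity, which proves 2).

The lower axis is a $2$-curve. The upper axis and the side $u_2=0$ are $1$-curves. An interior $2$-curve is decreasing and concave, so it can reach the axis only with negative slope, hence above $O$. Followed backward, it meets $u_2=0$ transversally. An interior $1$-curve is increasing and concave. Followed backward it reaches the axis with positive slope, hence below $O$. Followed forward it reaches $A=\bar A$. No interior curve therefore meets $O$, and 3) follows from dependence of ODE solutions on their data. Continuity at $O$ holds because each set $\{z_j\ge c\}$, $c>0$, is closed and excludes $O$. Each $1$-curve crosses each $2$-curve joining the two axes exactly once. With concavity, this gives 4).
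\end{proof}

Thus $\Omega=\{z_1(\cdot,0)\le z_e\}$ for some $z_e>0$. Fix $0<\underline z<z_e<\bar z$ close to $z_e$, and a small $\delta>0$, with the following property. For $|w|\le\delta$, the \emph{band} $\underline z\le z_1\le\bar z$ lies in $A<\bar A$, is congested, and satisfies $Q<S_{\min}$. From now on $|w|\le\delta$, and $\cD_w=\{z_1(\cdot,w)\le\bar z\}$.

Write $\partial_j=\partial/\partial z_j$. By Lemma~\ref{geo}, $\partial_1u$ and $\partial_2u$ are positive multiples of $r_1$ and $-r_2$. Also $\partial_1\lambda_1<0<\partial_2\lambda_2$ except at $u=0$ and $O$. Concavity of the level curves gives
\begin{equation}\label{curv}
\Gamma_j:=D^2z_j(\partial_{3-j}u,\partial_{3-j}u)\ge0,\qquad \Gamma_1>0\text{ if }z_1>0,\qquad \Gamma_2>0\text{ if }0<z_2<\bar A .
\end{equation}

\subsection{Boundary conditions}
The road upstream of $x=0$ is in the state $u=b(t)\in\Omega$, $w=0$. This datum is imposed in the sense of \cite{DL}, so it acts only through waves that enter the section. At $x=L$, ramp metering allows a total outflow $S(t)\ge S_{\min}$. The outflow never exceeds $S$, and it equals $S$ when the outlet is congested. The outlet state therefore belongs to
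\begin{equation}\label{out}
\cB(S,w)=\{u\in\cD_w:\ Q\le S,\text{ and }Q=S\text{ if }\lambda_1<0\}.
\end{equation}
This set contains $u=0$ and has a closed graph in $(S,w)$.

\begin{remark}\label{r1}
Near a congested equilibrium, \eqref{out} is the outlet condition of \cite{ZY}. The inlet condition of \cite{ZY} fixes both densities and the total flow pointwise, and so reflects the upstream wave. Ours lets that wave leave, which is why no feedback from the interior of the road will be needed. We make no claim for the reflecting inlet.
\end{remark}

\section{Entropy Solutions Under Ramp Metering}\label{s3}
\subsection{Entropy pairs}
For frozen $w$, an entropy pair $(\eta,q)$ satisfies $\nabla q=\nabla\eta\,Df$, that is, $\partial_jq=\lambda_j\partial_j\eta$. The compatibility condition is
\begin{equation}\label{gour}
\mathcal L\eta:=\partial_1\partial_2\eta-\alpha_1\partial_1\eta-\alpha_2\partial_2\eta=0,\qquad
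\alpha_1=\frac{\partial_2\lambda_1}{\lambda_2-\lambda_1},\quad \alpha_2=-\frac{\partial_1\lambda_2}{\lambda_2-\lambda_1}.
\end{equation}
The coefficients are $C^1$ on every rectangle $\{z_j\ge\xi\}$, $\xi>0$. There, successive approximation gives a unique $C^2$ solution of the Goursat problem. Its $C^2$ norm is controlled by the $C^2$ norm of the data and the $C^1$ norm of any source.

Let $h\in C^2(\mathbb R)$ vanish near $0$, and prescribe $\eta=h(A-A_u(w))$ on the axis. If $h$ is supported in $(0,\infty)$, the data vanish for $z_1\le\xi$, for some $\xi>0$. We solve \eqref{gour} on $\{z_1\ge\xi\}$ and put $\eta=q=0$ elsewhere. We call this a \emph{$1$-pair}. Data supported in $(-\infty,0)$ give a \emph{$2$-pair} in the same way. For a $j$-pair, integration along $j$-curves gives
\begin{equation}\label{flux}
q=\lambda_j\eta-\int_0^{z_j}(\partial_j\lambda_j)\,\eta\,dz_j .
\end{equation}
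Let $\cE$ be the span of these pairs and of the \emph{trivial pairs} $(c_0+c\cdot u,\ c_0'+c\cdot f)$. For every pair in $\cE$, the functions $\eta$, $q$ and $\nabla\eta$ are $C^1$ in $(u,w)$. A pair is \emph{convex} if $\eta$ is convex in $u$. The \emph{commutator} of two pairs is $\eta\tilde q-\tilde\eta q$.

\begin{lem}\label{conv}
If $h$ is convex, so is its pair. Every pair in $\cE$ is a difference of two convex pairs. For each $s>0$, some convex pair has $D^2\eta$ positive definite wherever $|u-O(w)|\ge s$.
\end{lem}
\begin{proof}
The components of $u$ also solve \eqref{gour}. Hence $D^2\eta(\partial_1u,\partial_2u)=0$, and
\[
D^2\eta=\sum_jH_j\,\nabla z_j\otimes\nabla z_j,\qquad H_j=\partial_j^2\eta-\nabla\eta\cdot\partial_j^2u .
\]
Differentiate \eqref{gour} for $\eta$ and for $u$, and use $\nabla z_j\cdot\partial_{3-j}^2u=-\Gamma_j$. This gives
\begin{equation}\label{hess}
\partial_2H_1=\alpha_1H_1+\Gamma_2H_2,\qquad \partial_1H_2=\alpha_2H_2+\Gamma_1H_1 .
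\end{equation}
The data $H_1|_{z_2=0}$ and $H_2|_{z_1=0}$ have the sign of $h''$. By \eqref{curv}, successive approximation in \eqref{hess}, with integrating factors, preserves nonnegativity. If the datum of a convex $j$-pair is positive for $z_j>\xi$, then $H_j>0$ there, and the other equation gives $H_{3-j}>0$. Adding a $1$-pair and a $2$-pair with small $\xi$ proves the last claim. The decomposition follows by splitting $h''$ into its positive and negative parts.
\end{proof}

For fixed $j$, let $\vartheta>0$ solve $\partial_{3-j}\vartheta=\alpha_j\vartheta$ with $\vartheta=1$ on $z_{3-j}=0$.

\begin{lem}\label{pack}
Fix $w$ and $j$. Let $\phi$ be smooth and real, with support in a compact interval $I$ interior to the range of $z_j$. There are complex $j$-pairs $(\eta_k,q_k)$, $k\to\infty$, such that
\begin{equation}\label{wkb}
\eta_k=e^{ikz_j}\sum_{n=0}^3(ik)^{-n}p_n+O_{C^2}(k^{-2}),\qquad p_0=\phi(z_j)\vartheta,
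\end{equation}
where the $p_n$ are $C^2$ and supported in $\{z_j\in I\}$. Uniformly on $\cD_w$,
\begin{equation}\label{im}
q_k=\lambda_j\eta_k+O(k^{-1}),\qquad k\operatorname{Im}(\bar\eta_kq_k)\to\phi^2\vartheta^2\,\partial_j\lambda_j .
\end{equation}
Where $z_j\notin I$, both $\eta_k$ and $q_k$ are $O(k^{-2})$ in $C^2$.
\end{lem}
\begin{proof}
The strip $z_j\in I$ avoids $O$ and $u=0$. The line fields and $z_j$ are smooth there. After a $C^2$ relabeling of the other coordinate, so are the coefficients of $\mathcal L$. Solve $(\partial_{3-j}-\alpha_j)p_{n+1}=-\mathcal Lp_n$ with zero data on $z_{3-j}=0$. The sum in \eqref{wkb} then solves \eqref{gour} up to the source $(ik)^{-3}e^{ikz_j}\mathcal Lp_3$, which is $O(k^{-2})$ in $C^1$. Remove it by a Goursat problem with zero data. Integration by parts in \eqref{flux} gives
\[
q_k=\lambda_j\eta_k+ik^{-1}e^{ikz_j}p_0\,\partial_j\lambda_j+O(k^{-2}).
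\]
This formula and $\nabla q_k=\nabla\eta_kDf$ prove the remaining claims.
\end{proof}
Note that $\operatorname{Im}(\bar\eta_kq_k)$ is the commutator of the real and imaginary parts of $(\eta_k,q_k)$.

\subsection{Compactness at the umbilic point}
\begin{lem}\label{rigid}
Fix $w$. Let $\nu$ be a probability measure on $\cD_w$, with mean $\av{\cdot}$, such that
\begin{equation}\label{tartar}
\av{\eta\tilde q-\tilde\eta q}=\av\eta\av{\tilde q}-\av{\tilde\eta}\av q
\end{equation}
for all pairs in $\cE$. Then $\nu$ is a Dirac mass.
\end{lem}
\begin{proof}
Let $\xi_j$ be the maximum of $z_j$ on the support of $\nu$.

\emph{Step 1: two pairs near the top.} Suppose $\xi_j>0$. For $\xi\in(\xi_j/2,\xi_j)$ put $s=z_j-\xi$. Let $(\eta^n,q^n)$, $n=3,4$, be the $j$-pairs with axis data $s_+^n$. Apply Gronwall's inequality to \eqref{gour}, viewed as a system for the first derivatives. It gives $\partial_{3-j}\eta^n=O(s^n)$ and $\partial_j\eta^n=ns^{n-1}\vartheta+O(s^n)$, uniformly in $\xi$. So $\partial_j\log\eta^n=n/s+O(1)$ for small $s>0$.

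For $\xi$ close to $\xi_j$, both entropies are therefore positive on $\xi<z_j\le\xi_j$, and $\eta^4/\eta^3$ increases strictly along $j$-curves. By \eqref{flux},
\[
\eta^3q^4-\eta^4q^3=\int_\xi^{z_j}\partial_j\lambda_j(y)\,\big[\eta^4(z_j)\eta^3(y)-\eta^3(z_j)\eta^4(y)\big]\,dy .
\]
This has one strict sign on $\xi<z_j\le\xi_j$ and vanishes for $z_j\le\xi$. Its mean is nonzero. By \eqref{tartar}, the vectors $(\av{\eta^n},\av{q^n})$, $n=3,4$, are independent.

\emph{Step 2: no intermediate values.} Apply Lemma~\ref{pack} with $I\subset(0,\xi)$. The commutator of $(\eta_k,q_k)$ with $(\eta^n,q^n)$ is $O(k^{-2})$ everywhere. By \eqref{tartar} and Step~1, $\av{\eta_k}$ and $\av{q_k}$ are $O(k^{-2})$. Now apply \eqref{tartar} to the real and imaginary parts. With \eqref{im}, it gives $\av{\phi^2\vartheta^2\partial_j\lambda_j}=0$. Letting $\xi\uparrow\xi_j$, we find that $\nu$ is carried by $z_j\in\{0,\xi_j\}$, for both $j$.

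\emph{Step 3: the corners.} If a side $z_j=\xi_j>0$ carries just one atom, of mass $\theta$, then \eqref{tartar} for the pairs of Step~1 gives $\theta=\theta^2$. So $\nu$ is a Dirac mass. This settles every measure carried by the axis.

It remains to exclude $\nu=\theta\delta_P+(1-\theta)\nu'$ with $0<\theta<1$, $u_1(P)>0$ and $\nu'$ carried by the axis. Relation \eqref{tartar} is unchanged by adding constants to the pairs, so consider pairs that vanish at $P$. Their commutators with $(u_1,f_1)$ vanish $\nu$-almost everywhere. Hence $\av q=v_1(P)\av\eta$ for all of them. Both sides of \eqref{tartar} then vanish, for $\nu$ and also for $\nu'$. Thus $\nu'$ is a Dirac mass at a point of the axis, where some $z_j$ is zero. The side $z_j=\xi_j$ then carries only $P$, so $\theta=1$, a contradiction.
\end{proof}

\subsection{The metered outlet}
\begin{lem}\label{riem}
Let $u\in\cD_w$ have positive components, and let $S\ge S_{\min}$. There is $\hat u\in\cB(S,w)$ with $0\le f_i(\hat u)\le Cu_i$ such that, for every convex pair,
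\begin{equation}\label{dl}
q(\hat u)\le q(u)+\nabla\eta(u)\cdot(f(\hat u)-f(u)).
\end{equation}
If $u$ lies in the band, then $\nabla z_1(u)\cdot(f(\hat u)-f(u))\ge c$. The constants $C,c>0$ do not depend on $u,w,S$.
\end{lem}
\begin{proof}
Subtract a trivial pair so that $\eta$, $\nabla\eta$ and $q$ vanish at $u$. Then $\eta\ge0$, and \eqref{dl} reads $q(\hat u)\le0$. If $u\in\cB(S,w)$, take $\hat u=u$.

Suppose $Q(u)<S$ and $\lambda_1(u)<0$. Follow the $1$-curve with $A$ decreasing, and stop when $Q=S$ or $\lambda_1=0$. This happens before the axis, where $\lambda_1=v_1>0$. Since $\lambda_1$ increases along this arc,
\[
q(\hat u)=\lambda_1(\hat u)\eta(\hat u)-\int\eta\,d\lambda_1\le0 .
\]
Also $\hat u_i\le u_i$, and $f(\hat u)-f(u)=\int|\lambda_1|r_1\,|dA|$. Points of the band fall in this case. For them, $|\lambda_1|$ is bounded below on an initial arc of fixed length, and both components of $\nabla z_1(u)$ are bounded below. This proves the last claim.

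Suppose $Q(u)>S$. For $A^+>A$ put $v_i^+=V_i(A^+)+w_i$. Let $\sigma$ be the unique root in $(-\infty,v_1^+)$ of
\begin{equation}\label{rh}
\sum_i\frac{u_i}{v_i^+-\sigma}\cdot\frac{v_i-v_i^+}{A^+-A}=1,
\end{equation}
and put $u_i^+=u_i(v_i-\sigma)/(v_i^+-\sigma)>u_i$. Then $u^+$ has occupancy $A^+$, and $f(u^+)-f(u)=\sigma(u^+-u)$. Concavity of the $V_i$ shows that $\sigma$ decreases with $A^+$.

The curve $u^+$ reaches the band, where $Q<S$. Let $\hat u$ be its first point with $Q=S$. There $\sigma<0$, because $Q$ has decreased, and so $f_i(\hat u)\le f_i(u)$. Concavity and \eqref{rh} also give $\sum\beta_i(\hat u)/(v_i^+-\sigma)\ge1$. This sum increases with $\sigma$ and equals $1$ at $\sigma=\lambda_1(\hat u)$. So $\lambda_1(\hat u)\le\sigma<0$, and $\hat u$ is a congested point of $\cB(S,w)$. Finally, Lax's identity \cite{L} gives
\[
\frac{d}{dA^+}\big[q(u^+)-\sigma\eta(u^+)\big]=\sigma'\big[\nabla\eta(u^+)\cdot(u^+-u)-\eta(u^+)\big]\le0 .
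\]
Therefore $q(\hat u)\le\sigma\eta(\hat u)\le0$.
\end{proof}

\subsection{Global existence}
We do not assume that solutions have boundary traces. The boundary conditions are expressed through entropy fluxes, as in \cite{DL,O}. Let $C_0$ be a fixed constant, large enough for the proof of Theorem~\ref{t1}. For a pair in $\cE$ put
\begin{align*}
q_{\rm in}(t)&=\max\{q(b(t),w)+C_0|\nabla\eta(b(t),w)|:\ |w|\le\Theta e^{-t/\tau}\},\\
q_{\rm out}(t)&=\min\{q(u,w):\ u\in\cB(S(t),w),\ |w|\le\Theta e^{-t/\tau}\},\\
\|\eta\|_*&=\sup\big(|\partial_w\eta|+|\partial_wq-\nabla\eta\,\partial_wf|\big).
\end{align*}

\begin{defi}\label{def}
Let $\Theta\le\delta$. An \emph{entropy solution} is a distributional solution of \eqref{model} with initial data $(u^0,w^0)$ and zero flux $u_iv_iw_i$ at $x=0$, with the following properties. Almost everywhere, $u\in\cD_w$ and $|w_i|\le\Theta_ie^{-t/\tau_i}$. There is a measure $\omega\ge0$ with $\omega([t,\infty)\times[0,L])\le C_0\Theta e^{-t/\tau}$ such that
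\begin{equation}\label{ent}
\iint(\eta\varphi_t+q\varphi_x)\,dx\,dt+\int\eta(u^0,w^0)\varphi(0,x)\,dx
+\int\big[q_{\rm in}\varphi(t,0)-q_{\rm out}\varphi(t,L)\big]dt\ge-\|\eta\|_*\int\varphi\,d\omega
\end{equation}
for all convex pairs and all $0\le\varphi\in C_c^\infty(\mathbb R^2)$.
\end{defi}
The measure $\omega$ accounts for the variation of $w$. It vanishes if $w^0=0$, and \eqref{ent} then contains the usual entropy inequalities. The outlet term is a weak form of \eqref{out}. For example, $\eta=-\ell\cdot u$ shows that the outflow is at most $S(t)$. We use the representative of $u$ that is weakly continuous in time.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold. There is $\Theta_0>0$, independent of $L$ and the $\tau_i$, with the following property. Let $u^0$ and $b$ be measurable with values in $\Omega$. Let $S\ge S_{\min}$ be bounded and measurable, and let $\Theta\le\Theta_0$. Then an entropy solution exists for all $t\ge0$. Its speeds are at least $\delta_0/2$, and $\TV(w_i(t,\cdot))\le\Theta_ie^{-t/\tau_i}$ for almost every $t$.
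\end{thm}
\begin{proof}
\emph{Step 1: approximation.} For each $n$ choose smooth data, converging almost everywhere to the given data. We omit the index $n$. Take $u^0$ and $b$ in $\Omega$, with positive components and $b(0)=u^0(0)$. Take $S\ge S_{\min}$ uniformly bounded, and $w_i^0\in C_c^\infty(0,L)$ with variation at most $\Theta_i$.

Put $N_i^0(x)=\int_0^xu_i^0$. Define $\Phi_i$ by $\Phi_i(N_i^0)=w_i^0$, and extend it by zero. Choose a smooth $\Psi_i$ with $\Psi_i'\ge|\Phi_i'|$ and $0\le\Psi_i\le2\Theta_i$. Let $\Lambda\ge n$ bound the first two derivatives of $\Phi_i$ and $\Psi_i$, the derivative of $u^0$, and that of $b$ on $[0,n]$. Put $\eps=\Lambda^{-5}$.

Take a smooth partition of unity $\{\chi_p\}$ of mesh $1/n$ on the compact set of possible $(u,w,S)$. Choose nodes $(u^p,w^p,S^p)$ in this set with $u_i^p>0$. With $\hat u^p$ from Lemma~\ref{riem}, define the exit flux
\[
F_i(u,w,S)=u_i\sum_p\chi_p\,\frac{f_i(\hat u^p,w^p)}{u_i^p}=\sum_p\chi_pf_i(\hat u^p,w^p)+O(1/n).
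\]
For large $n$, Lemma~\ref{riem} gives, for convex pairs,
\begin{equation}\label{exit}
q+\nabla\eta\cdot(F-f)\ge\sum_p\chi_pq(\hat u^p,w^p)-O(1/n),\qquad
\nabla z_1\cdot(F-f)\ge c/2\quad\text{if }z_1\ge z_e .
\end{equation}
On $0\le t\le n$ we solve
\begin{equation}\label{visc}
u_t+f(u,w)_x=\eps u_{xx},\qquad u(t,0)=b(t),\qquad (f-\eps u_x)(t,L)=F,
\end{equation}
where
\[
w_i=e^{-t/\tau_i}\Phi_i(N_i),\qquad N_i(t,x)=N_i^0(L)-\int_0^tF_i|_{x=L}\,ds-\int_x^Lu_i(t,y)\,dy .
\]
Extend $V_i$ and $F_i/u_i$ as bounded $C^2$ functions. The heat-kernel contraction argument and parabolic regularity \cite{LSU} give a solution that is continuous, has bounded $u_x$, and is classical for $t>0$. The maximum principle gives $u_i\ge0$. Since
\[
\partial_xN_i=u_i,\qquad \partial_tN_i=\eps\partial_xu_i-u_iv_i,
\]
the function $N_i$ is monotone in $x$. Thus $|w_i|$ and $\TV(w_i)$ are at most $\Theta_ie^{-t/\tau_i}$.

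\emph{Step 2: the solution stays in $\cD_w$.} Put
\[
Z=z_1(u,w)+K\sum_i\big(\Psi_i(N_i)+\Theta_ie^{-t/\tau_i}\big).
\]
The constant $K$ will depend only on the band. At $t=0$ and at $x=0$ we have $Z\le Z_0:=z_e+(C+3K)\Theta$. Choose $\Theta_0\le\delta$ and $\gamma>0$ so that $Z_0+2\gamma<\bar z$. Suppose $Z$ reaches $Z_0+\gamma(1+t/n)$ for a first time $t\le n$. At the contact point, $z_e\le z_1<\bar z$.

If that point is $x=L$, then \eqref{exit} gives $\eps Z_x=\nabla z_1\cdot(f-F)+O(\eps\Lambda)<0$. This is impossible at a maximum.

If it is interior, then $Z_x=0$, so $\nabla z_1\cdot u_x=O(\Lambda)$. By \eqref{curv}, on the band,
\[
D^2z_1(e,e)\ge c|e|^2-C(\nabla z_1\cdot e)^2 .
\]
Hence the full Hessian of $z_1$ in $(u,w)$, evaluated on $(u_x,w_x)$, is at least $-C\Lambda^2$. Up to $O(\eps\Lambda)$, the operator $\partial_t+v_i\partial_x-\eps\partial_x^2$ sends $\Psi_i(N_i)$ to $0$ and $w_i$ to $-w_i/\tau_i$. Also $|\partial_xw_i|\le\partial_x\Psi_i(N_i)$. It follows that
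\[
Z_t+\lambda_1Z_x-\eps Z_{xx}\le\sum_i\big[C-K(v_i-\lambda_1)\big]\partial_x\Psi_i(N_i)+(C-K)\sum_i\frac{\Theta_i}{\tau_i}e^{-t/\tau_i}+O(\eps\Lambda^2),
\]
with $C$ independent of $K$. On the band, $v_i-\lambda_1\ge\delta_0/2$, so both sums contribute nonpositively for large $K$. The left side is at least $\gamma/n$, while $\eps\Lambda^2\le n^{-3}$. This is a contradiction for large $n$.

\emph{Step 3: $\eps|u_x|\le C_0$.} Let $M=\sup\eps|u_x|$. The function $u-b$ solves a heat equation with source $O(M/\eps+\Lambda)$, zero value at $x=0$, and derivative $O(1/\eps)$ at $x=L$. By the maximum principle, this last datum contributes $O(1/\eps)$ to $u_x$. By reflection, the homogeneous semigroup maps $L^\infty$ to gradients with norm at most $C(\eps t)^{-1/2}$. Use Duhamel's formula over a time $\theta\eps$, or from the initial time if $t<\theta\eps$. It gives
\[
M\le C\theta^{-1/2}+C\theta^{1/2}(M+\eps\Lambda).
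\]
A small fixed $\theta$ proves the bound.

\emph{Step 4: entropy production.} Fix a finite time interval. Every pair satisfies
\begin{equation}\label{prod}
\eta_t+q_x=\eps(\nabla\eta\cdot u_x)_x-\eps D^2\eta(u_x,u_x)+R,
\end{equation}
where $R=\partial_w\eta\cdot w_t+(\partial_wq-\nabla\eta\,\partial_wf)\cdot w_x-\eps u_x\cdot(\partial_w\nabla\eta)w_x$. This remainder vanishes where the pair is trivial, in particular on $|u-O(w)|<s$ for some $s>0$. Moreover, $\partial_tw_i=-v_i\partial_xw_i-w_i/\tau_i+O(\eps\Lambda|u_x|)$. Therefore
\[
|R|\le\|\eta\|_*\,\omega^n+C\eps\Lambda|u_x|\mathbf 1_{|u-O|\ge s},\qquad
\omega^n=(1+\sup v_2)|w_x|+\sum_i|w_i|/\tau_i .
\]
By Step~3, $R=O(\Lambda)$ and the boundary fluxes are bounded. Integrate \eqref{prod} for the last pair in Lemma~\ref{conv}. For each $s>0$ we get
\begin{equation}\label{diss}
\eps\iint_{|u-O|\ge s}|u_x|^2\le C_s\Lambda .
\end{equation}
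The second term in the bound on $R$ is thus $O(\eps^{1/2}\Lambda^{3/2})\to0$ in $L^1$. So $R$ is bounded in $L^1$. Integrating \eqref{prod} again bounds $\eps D^2\eta(u_x,u_x)$ in $L^1$ for convex pairs, and hence for all pairs.

Next multiply \eqref{visc} by $\eps(u-O(w))$ and integrate. This gives
\[
\|\eps u_x\|_{L^2}^2\le C\eps\Lambda+C\iint|u-O|\,\eps|u_x|\le Cs+o(1),
\]
by Step~3 and \eqref{diss}. Since $s$ is arbitrary, $\eps u_x\to0$ in $L^2$.

\emph{Step 5: the limit.} The functions $w$ are bounded in $L^\infty_tBV_x$, and $w_t$ is bounded in $L^\infty_tW^{-1,1}_x$. Along a subsequence they converge almost everywhere.

We use two classical results. By Murat's lemma \cite{M}, a sequence bounded in $W^{-1,\infty}$ is precompact in $H^{-1}_{\rm loc}$ if it is the sum of a sequence precompact in $H^{-1}_{\rm loc}$ and one bounded in $L^1_{\rm loc}$. By Step~4 this applies to $\eta_t+q_x$. By the div--curl lemma \cite{T}, if two bounded sequences of fields have divergences precompact in $H^{-1}_{\rm loc}$, their commutator converges weakly to the commutator of their weak limits.

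Using a countable dense family of data $h$, we conclude that the Young measure of $u$ satisfies \eqref{tartar} at almost every $(t,x)$, with $w=w(t,x)$. By Lemma~\ref{rigid}, a subsequence of $u$ converges almost everywhere.

The first equation of \eqref{model} follows. Let $\omega$ be a weak limit of $\omega^n$. Testing \eqref{prod} gives \eqref{ent}. At the inlet we use Step~3. At the outlet we use \eqref{exit}, the closed graph of $\cB$, and Fatou's lemma.

Finally put $M_i=\int_0^{N_i}\Phi_i$. The functions $N_i$ and $M_i$ are uniformly Lipschitz, and their limits satisfy
\[
\partial_tN_i=-u_iv_i\le0,\qquad \partial_xM_i=e^{t/\tau_i}u_iw_i,\qquad \partial_tM_i=-e^{t/\tau_i}u_iv_iw_i .
\]
The last two identities give the second equation of \eqref{model} and its initial datum. Since $N_i(t,0)\le0$ and $|M_i|\le\Theta_i\max(N_i,0)$, we have $M_i(t,0)=0$. This is the zero-flux condition at the inlet.
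\end{proof}

\section{Event-Triggered Controller Design}\label{s4}
We call $u^*\in\Omega$ a \emph{target} if both its components are positive, $\lambda_1(u^*,0)<0$, and $S^*:=Q(u^*,0)\ge S_{\min}$. A star denotes evaluation at $(u^*,0)$. Each $z_j^*$ is interior to the range of $z_j$. We \emph{normalize} a pair by subtracting the trivial pair that makes $\eta$, $\nabla\eta$ and $q$ vanish at $(u^*,0)$. Let $\cE^*$ be the space of normalized pairs.

\subsection{Dissipation at the meter}
The meter reflects waves, so a general convex entropy may enter the road through the outlet. The next lemma constructs one that can only leave.

\begin{lem}\label{meter}
For each target, some convex pair in $\cE^*$ satisfies $q(u,0)\ge|u-u^*|^2$ on $\cB^*:=\cB(S^*,0)$.
\end{lem}
\begin{proof}
Take $w=0$. Put $\zeta=z_2-z_2^*$ and $J(u)=-\nabla z_2^*\cdot(f(u)-f^*)$. Up to a positive factor,
\[
J=m_1^*(f_2-f_2^*)-(1-m_1^*)(f_1-f_1^*).
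\]

\emph{Step 1: $J(u)>0$ if $u\in\cB^*$, $u\ne u^*$ and $\zeta\le0$.} Let $\tilde u$ be the point of the $1$-curve through $u^*$ with the same occupancy $A$ as $u$. Then $u_1\le\tilde u_1$. At fixed $A$, both $J$ and $Q$ decrease strictly with $u_1$, the latter because $\ell_1v_1<\ell_2v_2$. In particular $A\ne A^*$.

If $A<A^*$, then $Q(\tilde u)\le S^*$. Integration along the $1$-curve gives
\[
\int_A^{A^*}\lambda_1\,\ell\cdot r_1\,dA\ge0,\qquad
J(\tilde u)=c\int_A^{A^*}\psi\,\lambda_1\,\ell\cdot r_1\,dA,\qquad \psi=\frac{m_1-m_1^*}{\ell\cdot r_1},
\]
with $c>0$. By Lemma~\ref{geo}, $\psi$ is positive and strictly decreasing. Also $\lambda_1$ changes sign once, from positive to negative, at some $A_c\in(A,A^*)$. Writing $\psi=(\psi-\psi(A_c))+\psi(A_c)$ gives $J(u)\ge J(\tilde u)>0$.

If $A>A^*$, then $f_1(u)\le f_1(\tilde u)<f_1^*$, because $\lambda_1<0$ on the curve beyond $u^*$. It suffices to show $f_2(u)\ge f_2^*$. This is clear if $Q(u)=S^*$. Otherwise $u$ is not congested. The sum $\sum\beta_i/v_i$ increases with each component of $u$, and $u_2\ge\tilde u_2>u_2^*$. Hence $u_1<u_1^*$. The function $f_2(u_1,\cdot)$ is concave, with derivative $v_2-\beta_2\ge0$ at $u_2$. So $f_2(u)\ge f_2(u_1,u_2^*)>f_2^*$.

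\emph{Step 2: the entropy.} Let $0\le\chi\le1$ be continuous, vanish near $0$, and equal $1$ for $z_2\ge z_2^*/2$. Take the convex $2$-pair with $H_2=\chi(z_2)e^{k\zeta}$ on $z_1=0$. Put $B_j=\sup e^{-k\zeta}H_j$. From \eqref{hess}, $B_1\le CB_2/k$ and $B_2\le C(1+B_1)$. For large $k$, therefore,
\begin{equation}\label{hk}
0\le H_1\le Ck^{-1}e^{k\zeta},\qquad c\chi e^{k\zeta}\le H_2\le Ce^{k\zeta}.
\end{equation}
Along a $2$-curve, $\nabla\eta=\int_0^{z_2}H_2\nabla z_2\,dz_2$. By the signs of their components, $\nabla z_2$ at any point and $\partial_2u$ at any other have a nonnegative product. The product is $1$ when the points coincide. Hence $q=\int\lambda_2\partial_2\eta\,dz_2\ge0$, and $q$ is comparable to $k^{-2}e^{k\zeta}$ for $\zeta\ge0$. Also $\nabla\eta(u^*)=\gamma_k(\nabla z_2^*+O(1/k))$, with $\gamma_k$ comparable to $1/k$. The normalized flux $q^\circ$ thus satisfies
\begin{equation}\label{qn}
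q^\circ/\gamma_k=J+q/\gamma_k+O(1/k).
\end{equation}

\emph{Step 3: positivity.} In a small ball about $u^*$, independent of $k$, the set $\cB^*$ is the curve $Q=S^*$. Parametrize it by $f=f^*+se$, where $e\ne0$ and $\ell\cdot e=0$. Since $\partial_1Q\ne0$, we have $\dot z_2\ne0$. By \eqref{hk}, for large $k$,
\[
\frac{d^2q^\circ}{ds^2}=D^2\eta(\dot u,Df\,\dot u)=\lambda_1H_1\dot z_1^2+\lambda_2H_2\dot z_2^2>0 .
\]
Outside the ball, Step~1 and compactness give $c>0$ such that each point of $\cB^*$ has $J\ge c$ or $\zeta\ge c$. In both cases \eqref{qn} is positive for large $k$. Fix such a $k$ and multiply the normalized pair by a large constant.
\end{proof}

We call the pairs with the properties in Lemma~\ref{meter} \emph{dissipative}. Every normalized flux is $O(|u-u^*|^2)$ at $w=0$. So adding a large multiple of a dissipative pair to a convex pair in $\cE^*$ makes it dissipative. By Lemma~\ref{conv}, every pair in $\cE^*$ is a difference of two dissipative pairs.

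A dissipative pair satisfies
\begin{equation}\label{rob}
q(u,w)\ge-C\big(|S-S^*|^2+|w|\big)\qquad\text{on }\cB(S,w).
\end{equation}
Indeed, $\nabla Q\ne0$ near $u^*$. A point of $\cB(S,w)$ near $u^*$ is therefore within $r=C(|S-S^*|+|w|)$ of a point $u'\in\cB^*$, and
\[
q(u,0)\ge|u'-u^*|^2-Cr(|u'-u^*|+r)\ge-Cr^2 .
\]
Away from $u^*$, the closed graph of $\cB$ gives $q>0$ when $(S,w)$ is near $(S^*,0)$. For other $(S,w)$, the bound follows from boundedness of $q$.

\subsection{Exponential stability}
A convex entropy shows that the deviation from $u^*$ stays bounded. To obtain decay, we dominate the deviation by quantities whose time integrals can be controlled.

\begin{lem}\label{pos}
For each target there is a finite linear combination $G$ of fluxes and commutators of pairs in $\cE^*$ such that $G(u,0)\ge|u-u^*|^2$ on $\cD_0$.
\end{lem}
\begin{proof}
Take $w=0$. Compactify $\cD_0\setminus\{u^*\}$ by adding the circle of directions $e$ at $u^*$. Each quotient $G/|u-u^*|^2$ extends continuously to this space. On the circle, a commutator gives $0$, and a flux gives
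\[
\tfrac12\sum_j\lambda_j^*H_j^*(\nabla z_j^*\cdot e)^2 .
\]
Suppose no quotient is strictly positive. By the Hahn--Banach theorem, some probability measure $\hat\nu$ annihilates all of them. Off the circle, put $\nu=|u-u^*|^{-2}\hat\nu$.

First apply Lemma~\ref{pack} with $z_j^*\notin I$. Normalization changes the pair by $O(k^{-2})$ in $C^2$. So the limit in \eqref{im} remains uniform after division by $|u-u^*|^2$. Thus $\int\phi^2\vartheta^2\partial_j\lambda_j\,d\nu=0$. It follows that $\nu$ is carried by the finitely many points with $z_1\in\{0,z_1^*,\bar z\}$ and $z_2\in\{0,z_2^*,\bar A\}$. In particular $\nu$ is finite.

Next take $\phi=1$ near $z_j^*$, and multiply $(\eta_k,q_k)$ by $e^{-ikz_j^*}/\vartheta^*$. The real part of $(ik)^{-2}(\eta_k,q_k)$ tends to zero in $C^1$. The Hessian of its entropy at $u^*$ tends to $\nabla z_j^*\otimes\nabla z_j^*$. Testing $\hat\nu$ with its normalized flux gives
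\[
\lambda_j^*\int_{\rm circle}(\nabla z_j^*\cdot e)^2\,d\hat\nu=0,\qquad j=1,2 .
\]
Both $\lambda_j^*$ are nonzero, so the circle has no mass. Hence $\nu\ne0$, and $\nu$ annihilates all fluxes and commutators of $\cE^*$.

The real part of $(ik)^{-1}(\eta_k,q_k)$ tends to zero uniformly, and the gradient of its entropy at $u^*$ tends to $\nabla z_j^*$. After normalization it converges uniformly to
\[
-\big(\nabla z_j^*\cdot(u-u^*),\ \nabla z_j^*\cdot(f-f^*)\big).
\]
So every pair in $\cE$ that vanishes at $u^*$ is a uniform limit of pairs in $\cE^*$. For these pairs, both sides of \eqref{tartar} vanish under the probability measure proportional to $\nu$. By Lemma~\ref{rigid}, $\nu$ is concentrated at one point $P\ne u^*$. Then $q(P)=q(u^*)$ for every pair in $\cE$.

Choose $j$ with $z_j(P)\ne z_j^*$, and apply Lemma~\ref{pack} with $\phi(z_j^*)=1$ and $z_j(P)\notin I$. Then $q_k(P)\to0$, whereas $|q_k(u^*)|\to|\lambda_j^*|\vartheta^*>0$. This is a contradiction.
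\end{proof}

\begin{thm}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $u^*$ be a target. There are $C,\mu>0$ such that, for all data as in Theorem~\ref{t1}, every entropy solution with $S=S^*+U$ satisfies
\begin{equation}\label{iss}
\|u(t)-u^*\|_{L^2}^2\le Ce^{-\mu t}\big(\|u^0-u^*\|_{L^2}^2+\Theta\big)+C\int_0^te^{-\mu(t-s)}\big(|U(s)|^2+|b(s)-u^*|\big)\,ds
\end{equation}
for all $t\ge0$. The constants can be chosen uniformly over compact sets of targets.
\end{thm}
\begin{proof}
Put
\[
E(t)=\|u(t)-u^*\|_{L^2}^2,\qquad d=|U|^2+|b-u^*|,\qquad
Y(s,t)=E(s)+\int_s^td+\Theta e^{-s/\tau}.
\]
Let $\mathcal T$ consist of $0$ and the Lebesgue points of $t\mapsto(u,w)(t)\in L^1$. Fix $s<t$ in $\mathcal T$. For a pair in $\cE^*$, let $X$ be the field $(\eta,q)(u,w)$ on $(s,t)\times(0,L)$, extended by zero to $\mathbb R^2$.

For a dissipative pair, \eqref{rob} and normalization give
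\[
q_{\rm in},\ -q_{\rm out}\le C(d+\Theta e^{-t/\tau}),\qquad -C|w|\le\eta\le C(|u-u^*|^2+|w|).
\]
By \eqref{ent}, $\dv X$ is bounded above by a nonnegative measure of mass at most $CY(s,t)$. It has compact support and total integral zero. So it is a measure, and its total variation satisfies
\begin{equation}\label{mass}
\|\dv X\|\le CY(s,t).
\end{equation}
By taking differences, \eqref{mass} holds for every pair in $\cE^*$.

For smooth compactly supported fields $X=(\eta,q)$ and $\tilde X=(\tilde\eta,\tilde q)$, integration by parts gives
\begin{align*}
\iint q&=-\iint x\,\dv X,\\
\iint(\eta\tilde q-\tilde\eta q)&=-\iint\dv\tilde X\int_{-\infty}^x\eta\,dy-\iint\tilde\eta\int_{-\infty}^x\dv X\,dy .
\end{align*}
Apply these identities to mollifications of our bounded fields. By \eqref{mass}, the integral of any flux or commutator is at most $CY(s,t)$ in absolute value, with $C$ independent of $s$ and $t$.

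The function $G$ of Lemma~\ref{pos} is Lipschitz, and $\cD_w$ lies within $C|w|$ of $\cD_0$. So $G(u,w)\ge|u-u^*|^2-C|w|$, and
\begin{equation}\label{int}
\int_s^tE(r)\,dr\le CY(s,t).
\end{equation}

By Lemma~\ref{conv}, some dissipative pair has a positive definite Hessian at $u^*$. By convexity it satisfies $\eta\ge c|u-u^*|^2-C|w|$. Then \eqref{ent} gives
\begin{equation}\label{mono}
E(t)\le CY(r,t),\qquad r\in\mathcal T,\quad r<t .
\end{equation}
This holds first for $t\in\mathcal T$, and then for all $t$ by weak lower semicontinuity. Average \eqref{mono} over $r\in(s,t)$ and use \eqref{int}. For $t-s\ge1$ we get
\[
E(t)\le\frac{C_1}{t-s}E(s)+C\Big(\int_s^td+\Theta e^{-s/\tau}\Big).
\]
Put $T=\max(1,2C_1)$. Choose $0=s_0<s_1<\cdots$ in $\mathcal T$ with $T\le s_{n+1}-s_n\le T+1$. Each step halves $E$, up to the input terms. Iterate, and use \eqref{mono} between these times. This gives \eqref{iss} for $0<\mu<\min\{1/\tau,\ (\log2)/(T+1)\}$.

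Only finitely many pairs were used. If $u^*$ is moved slightly, keep these pairs and normalize them at the new point. They are $C^2$, so their quotients by $|u-u^*|^2$ vary continuously. The set $\cB^*$ has a closed graph, and near $u^*$ it is a curve that varies smoothly. The strict inequalities of Lemmas~\ref{meter} and~\ref{pos} therefore persist, with a factor $1/2$. The constants are locally uniform, and a finite covering completes the proof.
\end{proof}

\begin{remark}
With $b=u^*$ and $U=0$, a single setting of the meter removes all waves with initial values in $\Omega$. The speeds converge as well, since $|v_i-v_i^*|\le C|u-u^*|+\Theta_ie^{-t/\tau_i}$.
\end{remark}

\subsection{Triggering condition under varying traffic conditions}
Now let the upstream demand and penetration rate vary. The controller measures only the upstream flow $y(t)=Q(b(t),0)$.

\begin{defi}\label{etm}
Fix a dwell time $T_d>0$ and a threshold $\varsigma\ge0$. Put $t_0=0$ and
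\[
t_{k+1}=\min\{t\in T_d\mathbb N:\ t>t_k,\ |y(t)-y(t_k)|>\varsigma\},
\]
with $t_{k+1}=\infty$ if the set is empty. Apply $S(t)=y(t_k)$ for $t_k\le t<t_{k+1}$.
\end{defi}

\begin{thm}\label{t3}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $(u^0,w^0)$ be as in Theorem~\ref{t1}. Let $b$ be right-continuous, of locally bounded variation, with values in a compact set $\Sigma$ of targets. Under Definition~\ref{etm}, a global entropy solution exists, and every entropy solution satisfies
\[
\|u(t)-b(t)\|_{L^2}^2\le C\Big(e^{-\mu t}+\varsigma^2+e^{\mu T_d}\int_{(0,t]}e^{-\mu(t-s)}\,|db(s)|\Big).
\]
The constants $C,\mu$ depend only on the model and $\Sigma$. Updates are at least $T_d$ apart. If $\varsigma>0$, there are at most $\TV(y;[0,t])/\varsigma$ updates in $(0,t]$. If $\varsigma=0$ and $b$ is eventually constant, there are finitely many updates and $u$ converges exponentially to that constant.
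\end{thm}
\begin{proof}
The signal $S$ is bounded and at least $S_{\min}$, so Theorem~\ref{t1} applies. The claims on updates follow from Definition~\ref{etm}. Fix $t$ and apply \eqref{iss} with $u^*=b(t)$. For $s\le t$, the last test occurred in $(s-T_d,s]$. After that test, $S$ differed from $y$ by at most $\varsigma$. Since $y$ is bounded,
\[
|U(s)|^2+|b(s)-b(t)|\le2\varsigma^2+C\,|db|\big((\max(s-T_d,0),t]\big).
\]
Insert this in \eqref{iss} and exchange the order of integration.
\end{proof}

\section{Benchmark Parameters}\label{s5}
The fundamental diagrams of \cite{BYK,ZY}, in km/h, are
\[
V_1=60\big(1-(A/0.85)^2\big),\qquad V_2=80\big(1-(A/0.9)^{2.5}\big),
\]
and \cite{ZY} takes $a_1:a_2=15:8$. Choose $\bar A=0.845$ and $\delta_0=0.5$. Then $\kappa_1=1/A$, $\kappa_2=1.5/A$ and $V_1>0.7$. At $w=0$,
\[
\Delta=20+c_1A^2-c_2A^{2.5}>10,\qquad c_1\approx83.0,\quad c_2\approx104.1 .
\]
The function $\Delta-2A\Delta'=20-3c_1A^2+4c_2A^{2.5}$ has its minimum, about $17.4$, at $A\approx0.23$. So Assumption~\ref{a1} holds.

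Take $A_e=0.84$. The $2$-curve from $u=(0.66,0)$ starts with slope about $-3.74$. By concavity it reaches the axis before $A=0.837$. Hence $\Omega$ contains every state with $A\le0.66$, at every penetration rate. The critical occupancies of the two classes are about $0.49$ and $0.55$. Since $A\ge0.66$ on $\mathcal C$, this curve is congested, and Assumption~\ref{a2} holds.

The equilibrium speeds and class shares reported in \cite{ZY} correspond to $u^*\approx(0.455,0.281)$. There $m_2\approx-5.7$, so the $2$-curve through $u^*$ reaches the axis before $A=0.82$. Thus $u^*$ lies in $\Omega$, and it is congested. Also $\max_{\mathcal C}Q\approx0.85\,S^*$. So $u^*$ is a target, and the floor may be taken as $0.86\,S^*$.

\section{Conclusion and Future Work}\label{s6}
Under Assumptions~\ref{a1} and~\ref{a2}, and for initial speeds close to the fundamental diagrams in total variation, the nonlinear mixed-autonomy model has global entropy solutions for arbitrary densities in $\Omega$. A held metering rate drives all of them exponentially to the congested target that feeds the inlet. An event-triggered update of that rate follows changing upstream conditions with any prescribed dwell time.

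Several questions remain. Uniqueness of large solutions is not proved. The rate $\mu$ comes from a duality argument and is not explicit. The threshold $\Theta_0$ has not been computed, so we do not claim that it covers the speed perturbations simulated in \cite{ZY}. A reflecting inlet would require feedback from the interior of the road and a different entropy at the boundary.

\end{document}
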